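# Preemption Chains Bound Inter-Core Interference: A Tighter Response-Time Analysis for 3-Phase Tasks under Core-Priority Memory Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

The 3-phase model confines the main-memory accesses of a job to a read phase and a write phase around its execution phase. Thilakasiri and Becker recently combined this model with preemption thresholds, which shorten preemption chains and so save local memory. Their response-time analysis bounds inter-core interference by counting remote jobs. For core-priority memory arbitration, we show that it can need a speedup of $\Omega(n)$ to accept a schedulable set of $n$ tasks with fixed-length execution phases. It can also be optimistic if execution phases end early.

We give an analysis for the same arbiter in which preemption chains also limit the interference that a core can cause. It is safe under early completion, and never worse than the earlier analysis for fixed-length execution phases. Let $\rho$ be the sum, over all cores except the one of lowest memory priority, of the largest fraction of a job's work that can be memory access. Assume continuous time and memory phases that may be arbitrarily short. Against an exact test for the same scheduler, our speedup factor is at most $1/(1-\sqrt\rho)$ if $\rho<1$, and at most $3$ if all execution phases may shrink to zero. The same factors hold when the thresholds must also be selected, without additional local memory. For $\rho<1$, a pseudo-polynomial variant of the test has factor $4/(1-\rho)$. Unless P = NP, no pseudo-polynomial test achieves $O((1-\rho)^{-1+\varepsilon})$ for any $\varepsilon>0$ when the number of cores is part of the input.

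**Keywords:** 3-phase model, preemption thresholds, response-time analysis, speedup factor

## 1 Introduction

On a multi-core processor, tasks on different cores delay one another whenever they compete for main memory. Phased execution models turn this contention into a scheduling problem [8, 14]. A 3-phase job reads its code and data into core-local memory, executes from there, and writes its results back. Main memory serves one core at a time.

If preempted jobs keep their data in local memory, that memory must hold a whole chain of nested preemptions. Thilakasiri and Becker [19] use preemption thresholds to keep such chains short. They give worst-case response time (WCRT) analyses for task-priority and core-priority memory arbitration, and their experiments favor the latter. Their analysis charges a task with the memory phases of every remote job that may overlap its active period.

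However, a remote core usually cannot issue all of these phases in a short window. It can write back the jobs of one preemption chain and then load the jobs of another. Any further job must run its whole execution phase inside the window. The thresholds that limit local memory usage therefore also limit inter-core interference. We show that the two chains can be realized as an almost unbroken burst of memory traffic, which lets us bound the pessimism of the resulting analysis.

For partitioned fixed-priority scheduling with core-priority arbitration, in the continuous-time model of Section 3, this paper contributes the following.

- A WCRT analysis that is safe when execution phases end early (Theorem 7). When they have fixed lengths, it dominates the analysis of [19] (Theorem 8).
- A speedup factor, against an exact test, of $1/(1-\sqrt\rho)$ when the total memory share $\rho$ is below $1$, and of $3$ when all execution phases may shrink to zero (Theorem 12). The factor of [19] is $\Omega(n)$, even on two cores with arbitrarily small $\rho$ (Theorem 16).
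- A threshold assignment that, under the same conditions and speedups, needs no more local memory on any core than any schedulable assignment does at unit speed (Corollary 15).
- A proof that the exponent of $1/(1-\rho)$ is optimal for pseudo-polynomial tests on arbitrarily many cores, unless P = NP (Corollary 13 and Theorem 17).

## 2 Related Work

Schwäricke et al. [18] introduced the core-priority memory-centric scheduler for non-preemptive tasks. They take the smaller of two bounds. One counts remote jobs over the whole window, and the other charges a worst-case delay to each local memory phase. We reuse this combination. Arora et al. analyze bus contention for partitioned 3-phase tasks [1] and task-priority memory-centric scheduling [2]. The closest work is [19], which adds preemption thresholds and uses preemption chains to bound local memory, but not interference. Recent deployment work [7] relies on static schedules.

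The observation that the tasks of one core cannot all issue requests at once goes back at least to Schliecker et al. [17]. Dasari and Nélis [6] split the window of a non-preemptive core into a carry-in job, a body and a carry-out job. Lemma 5 follows this pattern, with a preemption chain at each end. Huang et al. [11] obtain a speedup guarantee in a different model, where tasks suspend during resource accesses. Melani et al. [13] give an exact analysis for preemptive 2-phase tasks on one core. We know of no earlier bound on the pessimism of an analysis for the model of [19].

For conventional tasks, preemption thresholds were analyzed by Wang and Saksena [20] and Regehr [15], and combined with non-preemptive sub-jobs by Bril et al. [3]. Our recurrences have the same form as theirs. Maximal threshold assignments on one core are well understood [4, 10, 16], and Section 7 uses the same greedy idea. For multiple cores, [19] uses a heuristic and notes that response times couple the cores.

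## 3 System Model

We use the model of [19] and make its assumptions on phase lengths explicit. There are $m$ cores $\pi_1,\dots,\pi_m$, indexed by strictly decreasing memory priority. Each has a local memory of size $S$. Time is continuous.

### 3.1 Application Model

A set $\tau$ of $n$ sporadic tasks is partitioned into non-empty sets $\Gamma_1,\dots,\Gamma_m$, one per core. Task $\tau_i$ has minimum inter-arrival time $T_i$, deadline $D_i\le T_i$, memory footprint $M_i$, nominal priority $P_i$ and threshold $\theta_i\ge P_i$. Larger values mean higher priority. Its read, execution and write phases have positive worst-case execution times (WCETs) $C_i^r,C_i^e,C_i^w$. We write $\mu_i=C_i^r+C_i^w$ and $C_i=\mu_i+C_i^e$.

A memory phase may have any positive length up to its WCET. An execution phase may have any length in $[c_i,C_i^e]$, for a given $c_i\ge 0$. The case $c_i=0$ assumes no best-case information. The case $c_i=C_i^e$ gives *fixed-length* execution phases, which a kernel can enforce by padding. The *memory share* of a core and the total share are

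$$\gamma_r=\max_{\tau_u\in\Gamma_r}\frac{\mu_u}{\mu_u+c_u},\qquad \rho=\sum_{r=1}^{m-1}\gamma_r. \tag{1}$$

### 3.2 Execution Model

A memory phase starts when its core requests the memory, and the core stays in that phase until it completes. The memory preemptively serves the requesting core of smallest index. The other requesting cores are *stalled*.

The started, unfinished jobs of a core form a stack. Outside memory phases, including at their boundaries, the core considers the highest-priority job that is released but not started. This job starts its read phase if the stack is empty or its priority exceeds the threshold of the top job. Otherwise the top job continues. Jobs of one task start in release order, and other ties are broken arbitrarily.

**Definition 1 (Chain).** A *chain* is a possibly empty set of tasks of one core that can be ordered so that each task's priority exceeds the threshold of its predecessor.

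The stack is always a chain, and every subset of a chain is a chain. As in [19], the memory requirement of a core is the largest total footprint of a chain, and $\tau$ is *memory-feasible* if no requirement exceeds $S$. The set $\tau$ is *schedulable* if all deadlines are met for all legal releases, phase lengths and tie-breaks.

**Definition 2 (Speedup factor).** Let $\tau/\sigma$ be $\tau$ with all WCETs and all $c_i$ divided by $\sigma$. A test is *safe* if it accepts only schedulable sets. It has *speedup factor* at most $\sigma_0$ on a class of task sets if it accepts $\tau/\sigma$ for every schedulable $\tau$ in the class and every $\sigma>\sigma_0$.

This compares the test with an exact test for the same scheduler and configuration. Scaling does not change $\gamma_r$ or $\rho$.

## 4 Background on the Existing Response Time Analysis

For $\tau_i\in\Gamma_l$, let $hep_i$ be the other local tasks of priority at least $P_i$, and $lp_i$ the local tasks of lower priority. Let $E_i=\{\tau_h\in hep_i:P_h>\theta_i\}$ be the tasks that can preempt $\tau_i$. Put $\eta_h(t)=\lfloor t/T_h\rfloor+1$.

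The *blocking section* of $\tau_j\in lp_i$ is a whole job of $\tau_j$ if $\theta_j\ge P_i$, and the longer of its memory phases otherwise. If $lp_i$ is empty, $\tau_i$ has a single, empty blocking section. Let $B_i$ be the largest WCET of a blocking section.

The core-priority analysis of [19, Section 6] computes bounds $\bar R_i$ from

$$\bar I(t)=\sum_{r<l}\sum_{\tau_u\in\Gamma_r}\Big\lceil\frac{t+\bar R_u-C_u}{T_u}\Big\rceil\mu_u. \tag{2}$$

Let $\bar I^+$ be the same sum with $\lfloor\cdot\rfloor+1$ in place of $\lceil\cdot\rceil$. The active period and the start and finish times of its $k$-th job satisfy

$$\begin{aligned}
\bar L&=B_i+\sum_{\tau_h\in hep_i\cup\{\tau_i\}}\lceil \bar L/T_h\rceil C_h+\bar I(\bar L),\\
\bar s_k&=B_i+(k-1)C_i+\sum_{\tau_h\in hep_i}\eta_h(\bar s_k)C_h+\bar I^+(\bar s_k),\\
\bar f_k&=B_i+kC_i+\sum_{\tau_h\in hep_i\setminus E_i}\eta_h(\bar s_k)C_h+\sum_{\tau_h\in E_i}\lceil \bar f_k/T_h\rceil C_h+\bar I(\bar f_k).
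\end{aligned} \tag{3}$$

Here we have substituted the start-time equation of [19] into its finish-time equation. Finally, $\bar R_i$ is the maximum of $\bar f_k-(k-1)T_i$ over $1\le k\le\lceil\bar L/T_i\rceil$.

The jitter $\bar R_u-C_u$ in (2) relies on execution phases not ending early. Similar pitfalls are known for self-suspending tasks [5].

**Example 3.** Let $\tau_1$ on $\pi_1$ have phase WCETs $(1,6,2)$ and $D_1=T_1=10$. Let $\tau_2$ on $\pi_2$ have phase WCETs $(3,1,1)$, $D_2=9$ and $T_2=10$. Then $\bar R_1=9$ and $\bar R_2=8$. Release $\tau_1$ at times $-7$ and $3$, and let its second execution phase take one time unit. It then uses the memory in $[0,2)$, $[3,4)$ and $[5,7)$. A job of $\tau_2$ released at $0$ completes its read at $8$ and finishes at $10$, after its deadline.

## 5 Response Time Analysis Based on Preemption Chains

We state the analysis in terms of *budgets* $R_u\in[C_u,D_u]$. A task *respects* its budget if each of its jobs finishes within $R_u$ of its release.

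### 5.1 Bounding Inter-Core Interference

We first correct the job count for early completion.

**Lemma 4.** *If $\tau_u$ respects its budget, it receives at most $N_u(t)\mu_u$ memory service in any window of length $t$, where*

$$N_u(t)=\Big\lceil\frac{t+J_u}{T_u}\Big\rceil,\qquad J_u=R_u-\mu_u-c_u. \tag{4}$$

**Proof.** Suppose that $k+1$ jobs are served in the window $[a,b)$. If $k=0$, the claim follows from $t>0$ and $J_u\ge0$. Otherwise, let $x,x'>0$ be the service of the first and the last job. The first is released no earlier than $a+x-R_u$, and the last no later than $b-x'$. Hence

$$kT_u\le t+R_u-x-x'<t+J_u+T_u,$$

and so $k\le N_u(t)$. This proves the claim if $x+x'\le\mu_u$.

If $x+x'>\mu_u$, then $x>C_u^w$ or $x'>C_u^r$. Thus the first job reads in the window or the last job writes in it. Since jobs of one task run in sequence, the window contains the whole execution phase of that job. The inequality improves to $kT_u\le t+R_u-x-x'-c_u<t+J_u$, and so $k+1\le N_u(t)$. ∎

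The second bound treats the remote core as a whole. Define

$$\Lambda_r(t)=\max\Big\{\sum_{\tau_u\in X}C_u^w+\sum_{\tau_u\in Y}C_u^r\Big\}, \tag{5}$$

where $X,Y\subseteq\Gamma_r$ range over chains such that $T_u-R_u<t$ for every $\tau_u\in X\cap Y$. In particular, $\Lambda_r(0)$ is the maximum over *disjoint* chains and does not depend on the budgets.

**Lemma 5.** *If the tasks of $\pi_r$ respect their budgets, $\pi_r$ receives at most $\gamma_rt+(1-\gamma_r)\Lambda_r(t)$ memory service in any window of length $t$.*

**Proof.** Classify the jobs served in $[a,b)$ by the phases for which they are served.

A job served only for its write started before $a$ and is unfinished at $a$. These jobs are on the stack together, so their tasks form a chain $X$. A job served only for its read started before $b$ and is unfinished at $b$, so these jobs give a chain $Y$. A task in $X\cap Y$ has one job released after $a-R_u$ and a later job released before $b$. Hence $T_u-R_u<t$. The two classes therefore receive a total service $z\le\Lambda_r(t)$.

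Any other job runs its whole execution phase in the window. If it receives service $x\le\mu_u$, it occupies the core for at least $x+c_u\ge x/\gamma_r$. These jobs have at most $t-z$ core time available. The total service is thus at most $z+\gamma_r(t-z)$. ∎

Core $\pi_l$ is stalled only while a core of smaller index is served. If those cores respect their budgets, its stall time in a window of length $t$ is at most

$$I_l^{mem}(t)=\sum_{r<l}\min\Big\{\sum_{\tau_u\in\Gamma_r}N_u(t)\mu_u,\ \ \gamma_rt+(1-\gamma_r)\Lambda_r(t)\Big\}. \tag{6}$$

This function is non-decreasing in $t$ and in the budgets. For fixed budgets it is non-increasing in the thresholds, because raising a threshold creates no new chain.

### 5.2 Bounding the Time Taken by Local Work

We repeatedly take the least $t$ with $G(t)\le t$ for a non-decreasing function $G$. By monotonicity, the infimum of the solutions is itself a solution. If there is no solution, the value is $\infty$.

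A *workload* $\mathcal V$ is a finite multiset of phases of local tasks, and $|\mathcal V|$ is the sum of their WCETs. The *inflated length* of a memory phase of WCET $x$ is the least $t\ge0$ with $x+I_l^{mem}(t)\le t$. The inflated length of an execution phase is its WCET. Let $\|\mathcal V\|$ be the sum of the inflated lengths, and put

$$F(\mathcal V,t)=\min\{|\mathcal V|+I_l^{mem}(t),\ \|\mathcal V\|\}. \tag{7}$$

**Lemma 6.** *Let the tasks of $\pi_1,\dots,\pi_{l-1}$ respect their budgets. Suppose that $\pi_l$ runs or is stalled in phases of $\mathcal V$ throughout $[0,t)$, and that a positive amount of the work of $\mathcal V$ remains at $t$. Then $t<F(\mathcal V,t)$.*

**Proof.** In $[0,t)$ the core makes progress for less than $|\mathcal V|$ and is stalled for at most $I_l^{mem}(t)$. This gives the first term of (7). The same argument, applied to one memory phase from its start, shows that the phase completes within its inflated length. So the phases of $\mathcal V$ occupy the core for at most $\|\mathcal V\|$ in total, and part of that time lies after $t$. ∎

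### 5.3 Bounding the WCRT

Fix $\tau_i\in\Gamma_l$ and a blocking section $\mathcal B$. Let $\mathcal J_h$ denote the three phases of a job of $\tau_h$, and $\mathcal W_i$ the write phase of $\tau_i$. For $k\ge1$, define

$$\begin{aligned}
\mathcal V^L(t)&=\mathcal B+\sum_{\tau_h\in hep_i\cup\{\tau_i\}}\lceil t/T_h\rceil\mathcal J_h,\\
\mathcal V^s_k(t)&=\mathcal B+(k-1)\mathcal J_i+\sum_{\tau_h\in hep_i}\eta_h(t)\mathcal J_h,\\
\mathcal V^w_k(t)&=\mathcal B+k\mathcal J_i-\mathcal W_i+\sum_{\tau_h\in hep_i\setminus E_i}\eta_h(s_k)\mathcal J_h+\sum_{\tau_h\in E_i}\eta_h(t)\mathcal J_h,\\
\mathcal V^f_k&=\mathcal V^w_k(w_k)+\mathcal W_i.
\end{aligned} \tag{8}$$

Here $L>0$ and $s_k,w_k,f_k\ge0$ are, in this order, the least solutions of $F(\mathcal V(t),t)\le t$ for the four workloads. They will bound the active period and the start, write start and finish of the $k$-th job. Put

$$C_i^{rt}(\mathcal B)=\max_{1\le k\le\lceil L/T_i\rceil}\big(f_k-(k-1)T_i\big),\qquad C_i^{rt}=\max_{\mathcal B}C_i^{rt}(\mathcal B), \tag{9}$$

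with value $\infty$ if a required solution does not exist.

The budgets are *valid* if $C_i^{rt}\le R_i$ for all $i$. The bound $C_i^{rt}$ is non-decreasing in $I_l^{mem}$, and it depends only on budgets of cores of smaller index. Our **test** processes the cores in order, sets $R_i=C_i^{rt}$, and rejects if this exceeds $D_i$. By monotonicity, it accepts exactly when valid budgets exist, and it then computes the smallest ones.

**Theorem 7.** *If the budgets are valid, every task respects its budget. In particular, the test is safe.*

**Proof.** We use induction on $l$. Consider a job of $\tau_i\in\Gamma_l$. Call an instant *quiet* if all jobs of $hep_i\cup\{\tau_i\}$ released before it have finished. Let time $0$ be the last quiet instant no later than the job's release. Suppose that the job is the $k$-th of $\tau_i$ released from time $0$ on. Its release time is then at least $(k-1)T_i$.

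From time $0$ until the job finishes, some job of $hep_i\cup\{\tau_i\}$ is pending. So the core is not idle, and no job of $lp_i$ starts. Consider the stack just before time $0$. A job below the top lower-priority job has a threshold below $P_i$ and is not in a memory phase, so it cannot run. That top job can run at most its remaining phases if its threshold is at least $P_i$, and at most its current memory phase otherwise. All lower-priority work is therefore covered by one blocking section $\mathcal B$.

We apply Lemma 6 four times.

1. If the job were released at or after $L$, then $L$ would not be quiet. The core would be occupied by $\mathcal V^L(L)$ throughout $[0,L)$, with work remaining. This gives $L<F(\mathcal V^L(L),L)\le L$, a contradiction. Hence $k\le\lceil L/T_i\rceil$.
2. If the job started after $s_k$, the core would be occupied by $\mathcal V_k^s(s_k)$ until just after $s_k$. This gives the same contradiction.
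3. Once the job has started, only tasks of $E_i$ can start before it finishes. If its write started after $w_k$, the core would be occupied by $\mathcal V_k^w(w_k)$ until just after $w_k$, which is again impossible.
4. No job starts during the write. Hence $\mathcal V_k^f$ covers all work up to the job's finish, and the job finishes by $f_k$.

Its response time is at most $f_k-(k-1)T_i\le R_i$. ∎

**Theorem 8.** *Let all execution phases have fixed lengths. If the analysis of [19] accepts $\tau$, its bounds $\bar R_i$ are valid budgets. Hence our test accepts $\tau$ and returns bounds no larger than $\bar R_i$.*

**Proof.** With these budgets, $J_u=\bar R_u-C_u$, so $I_l^{mem}\le\bar I\le\bar I^+$. Also $|\mathcal B|\le B_i$. Comparing (3) with (8) gives $L\le\bar L$ and $s_k\le\bar s_k$.

For $t=\bar f_k-C_i^w$ we have $\eta_h(t)\le\lceil\bar f_k/T_h\rceil$. So $F(\mathcal V_k^w(t),t)\le t$, and $w_k\le t$. It follows that $F(\mathcal V_k^f,\bar f_k)\le\bar f_k$, and so $f_k\le\bar f_k$. ∎

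### 5.4 Discussion

A value of $\Lambda_r$ can be computed in $O(n^3)$ steps by dynamic programming. Scan the tasks by increasing priority, and use as the state the last task placed in $X$ and the last task placed in $Y$. The function $\Lambda_r$ changes only at the points $T_u-R_u$.

For integer parameters, each function $F(\mathcal V(t),t)$ is piecewise linear, and its number of pieces below a horizon is polynomial in $n$ and that horizon. Least solutions are found by scanning the pieces. As in [19], the running time depends on the length of the active period. Corollary 13 removes this dependence.

## 6 Bounding the Pessimism of the Analysis

We proceed in three steps. We show that the chain terms can really occur, place them at the start of a local active period, and then account for the remaining terms of (6).

### 6.1 Realizing a Burst

**Definition 9.** A value $\Lambda\ge0$ is *attainable* for $\pi_l$ if, for every $\varepsilon>0$, there are a time $z\ge0$ and a legal behavior of $\pi_1,\dots,\pi_{l-1}$ with the following properties. These cores use the memory for at most $\varepsilon$ before time $0$. In $[0,z)$ they use it for at least $\Lambda$ and leave it unused for at most $\varepsilon$.

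**Lemma 10.** *The value $\sum_{r<l}\Lambda_r(0)$ is attainable for $\pi_l$. If all $c_u=0$, then $\sum_{r<l}\sum_{\tau_u\in\Gamma_r}\mu_u$ is attainable too.*

**Proof.** For $l=1$, take $z=0$. Otherwise, choose disjoint chains $X_r,Y_r$ that attain $\Lambda_r(0)$ for each $r<l$. Take $\delta>0$ such that $n\delta$ is below every phase WCET and $n^2\delta\le\varepsilon$. Each task will release at most one job, so the inter-arrival constraints hold.

Number $X_r$ as $\tau_{u_1},\dots,\tau_{u_p}$ by increasing priority. Release $\tau_{u_j}$ at time $-(C^e_{u_j}+\dots+C^e_{u_p})$, with a read of length $\delta$ and its other phases at their WCETs. Since reads take positive time, no execution phase ends before the next release on its core, or before time $0$ for the last job. So no write starts before time $0$, and the total memory traffic before $0$ is at most $n\delta$. Each read thus completes within $n\delta$ of its release, and each job preempts its predecessor at once. At time $0$ the stack of $\pi_r$ is $X_r$, and each job on it has at most $n\delta$ of execution left.

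Let these jobs finish. Then release the lowest-priority task of $Y_r$, at time $0$ if $X_r$ is empty. Release each further task of $Y_r$ during the read of its predecessor, with all phases at their WCETs. These reads run back to back. The release times can be fixed core by core, since no core is affected by cores of larger index.

Let $z$ be the time at which the last write of any $X_r$ or read of any $Y_r$ completes. The service in $[0,z)$ is at least $\sum_{r<l}\Lambda_r(0)$. The core that completes this last phase is in a memory phase for all but at most $n^2\delta$ of $[0,z)$. Whenever it is, one of $\pi_1,\dots,\pi_{l-1}$ is served.

For the second claim, release all tasks of these cores at time $0$, with empty execution phases and memory phases at their WCETs. ∎

### 6.2 From a Burst to a Response-Time Bound

For the rest of this section, WCETs, $|\mathcal V|$ and $\Lambda_r(0)$ refer to $\tau$. Budgets, $I_l^{mem}$, $F$ and the solutions of the recurrences refer to $\tau/\sigma$.

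**Lemma 11.** *Let $\tau$ be schedulable, and let $\Lambda$ be attainable for $\pi_l$ in $\tau$. Suppose that*

$$\sigma I_l^{mem}(t)\le\alpha\Lambda+\beta t\quad\text{for all }t\ge0,$$

*where $\alpha\ge1$ and $\beta\ge0$. If $y\ge1$ and $\alpha y<\sigma-\beta$, then $C_i^{rt}\le D_i/y$ for every $\tau_i\in\Gamma_l$.*

**Proof.** The utilization of $\Gamma_l$ in $\tau$ is at most $1$, and $1+\beta<\sigma$. So all solutions in (8) exist. Take any $\lambda\in(0,1)$ with $\alpha y\le\lambda^2(\sigma-\beta)$. For every workload $\mathcal V$,

$$t^*\ge\lambda(|\mathcal V|+\Lambda)\quad\Longrightarrow\quad F(\mathcal V,t)\le t\ \text{ for }t=\lambda t^*/y. \tag{10}$$

Indeed, $\sigma F(\mathcal V,t)\le\alpha(|\mathcal V|+\Lambda)+\beta t\le(\alpha y/\lambda^2+\beta)t\le\sigma t$.

Fix $\tau_i$ and a blocking section $\mathcal B$. We build a schedule of $\tau$. Take $\varepsilon>0$ with $3\varepsilon$ below every phase WCET, and with $2\varepsilon\le(1-\lambda)|\mathcal B|$ if $\mathcal B$ is non-empty. Let the cores of smaller index behave as in Definition 9. Release the tasks of $hep_i\cup\{\tau_i\}$ periodically from time $0$, at their WCETs, and break ties against $\tau_i$.

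If $\mathcal B$ belongs to $\tau_j$ and begins with a read, release $\tau_j$ at $-\varepsilon$. If $\mathcal B$ is the write of $\tau_j$, release $\tau_j$ at $-C_j^e-3\varepsilon$ with a read of length $\varepsilon$. Its write then starts in $[-2\varepsilon,-\varepsilon]$. All other phases of $\tau_j$ take their WCETs. In both cases, at least $\lambda|\mathcal B|$ of its work runs after time $0$ and before $\tau_i$ first starts. If $\mathcal B$ is empty, a read starts at time $0$.

In every case, $\pi_l$ is at time $0$ in a memory phase that needs more than $\varepsilon$ further service. This phase cannot complete in $[0,z)$, so it is stalled for at least $\Lambda$.

Let $s^*,w^*,f^*$ be the start, write start and finish of the $k$-th job of $\tau_i$. Every job of $hep_i$ released before $s^*$ has finished by $s^*$, and so have the earlier jobs of $\tau_i$. Unless $\tau_i$ is alone on its core, $s^*>0$ and the stall precedes $s^*$. Hence

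$$s^*\ge\lambda(|\mathcal V_k^s(t)|+\Lambda)\quad\text{for all }0\le t<s^*,$$

and (10) gives $s_k<s^*$. If $\tau_i$ is alone, $\mathcal V_k^w$ does not depend on $s_k$.

The stall always precedes $w^*$, and every job of $E_i$ released before $w^*$ has finished by $w^*$. So $w^*\ge\lambda(|\mathcal V_k^w(t)|+\Lambda)$ for all $0\le t<w^*$, and (10) gives $w_k<w^*$. Consequently,

$$(k-1)T_i+D_i\ \ge\ f^*\ \ge\ w^*+C_i^w\ \ge\ \lambda(|\mathcal V_k^f|+\Lambda), \tag{11}$$

where the first inequality holds because $\tau$ is schedulable. A last use of (10) gives $f_k\le f^*/y$. Since $y\ge1$, we obtain $f_k-(k-1)T_i\le D_i/y$ for every $k$. ∎

### 6.3 Bounding the Speedup Factor

The burst of Lemma 10 uses disjoint chains, whereas (5) lets a task appear in both. We control such tasks by giving tighter budgets to cores of higher memory priority.

**Theorem 12.** *Let $\tau$ be schedulable. The test accepts $\tau/\sigma$ in each of the following cases:*

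*(a) $\rho<1$ and $\sigma>1/(1-\sqrt\rho)$;*

*(b) $c_u=0$ for all tasks and $\sigma>3$.*

*In both cases, $\tau/\sigma$ has valid budgets that do not depend on the thresholds.*

**Proof.** (a) Put $\sigma_0=1/(1-\sqrt\rho)$, so that $\sigma_0(1-\rho)=1+\sqrt\rho$. Define

$$p_r=\sum_{j=r}^{m-1}\gamma_j,\qquad y_r=1+\sqrt{p_r}+\sigma_0p_r,\qquad R_u=D_u/y_r\quad(\tau_u\in\Gamma_r). \tag{12}$$

Since $1\le y_r\le y_1=\sigma_0$, these budgets lie in $[C_u/\sigma,D_u]$. For $x=\sqrt{p_r}$ we have $\sigma_0\ge1/(1-x)$, and hence

$$y_r\ge1+x+\frac{x^2}{1-x}=\frac1{1-x}.$$

It follows that $T_u-R_u\ge\sqrt{p_r}\,T_u$ for all $\tau_u\in\Gamma_r$.

Let $r<m$, and let $X,Y$ be chains allowed in (5) for a window of length $t$. Every $\tau_u\in X\cap Y$ has $T_u<t/\sqrt{p_r}$. Delete each such task from the chain to which it contributes less. The chains become disjoint. In unit-speed terms, each deletion loses at most $\mu_u/2\le\gamma_rC_u/2$. As $\Gamma_r$ has utilization at most $1$, the total loss is at most

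$$\frac{\gamma_r t}{2\sqrt{p_r}}\sum_{\tau_u\in\Gamma_r}\frac{C_u}{T_u}\ \le\ \frac{\gamma_rt}{\sqrt{p_r}+\sqrt{p_{r+1}}}\ =\ (\sqrt{p_r}-\sqrt{p_{r+1}})\,t.$$

Summing the second terms of (6) gives $\sigma I_l^{mem}(t)\le\Lambda+\beta t$, where

$$\Lambda=\sum_{r<l}\Lambda_r(0),\qquad\beta=\sigma(\rho-p_l)+\sqrt\rho-\sqrt{p_l}.$$

Moreover,

$$\sigma-\beta>\sigma_0(1-\rho+p_l)-\sqrt\rho+\sqrt{p_l}=y_l.$$

Lemmas 10 and 11, with $\alpha=1$ and $y=y_l$, show that the budgets are valid.

(b) Take $R_u=D_u$. Then $N_u(t)\le t/T_u+2$. Since $\tau$ is schedulable, $\sum_u\mu_u/T_u\le1$. The first terms of (6) give $\sigma I_l^{mem}(t)\le2\Lambda+t$, where $\Lambda=\sum_{r<l}\sum_{\tau_u\in\Gamma_r}\mu_u$. Apply Lemmas 10 and 11 with $\alpha=2$ and $\beta=y=1$. ∎

**Corollary 13.** *Modify the test so that it also rejects whenever $L>D_i$. The modified test is safe and runs in pseudo-polynomial time. For $\rho<1$, its speedup factor is at most $2/(1-\sqrt\rho)\le4/(1-\rho)$.*

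**Proof.** Only $k=1$ and times up to $D_i$ need to be examined, which gives the running time.

Let $\sigma>2\sigma_0$ and use the budgets (12). Then $\sigma-\beta\ge\sigma(1-\rho)-\sqrt\rho>2$. Taking $k=1$ and $\lambda\to1$ in (11) gives

$$|\mathcal B|+C_i+\sum_{\tau_h\in hep_i}C_h+\Lambda\le D_i.$$

The local utilization is at most $1$, so $|\mathcal V^L(D_i)|+\Lambda\le2D_i$. Thus $\sigma F(\mathcal V^L(D_i),D_i)\le(2+\beta)D_i\le\sigma D_i$, and $L\le D_i$. The smaller budgets computed by the test cannot increase $L$. ∎

## 7 Selecting Preemption Thresholds

Raising a threshold shortens some response times and lengthens others. Its effect on the jitter seen by other cores is therefore not monotone. Once the budgets are fixed, this difficulty disappears, because higher thresholds can only reduce (6).

We keep the mapping and the priorities fixed. Without loss of generality, each threshold equals the nominal priority of some task on the same core.

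**Algorithm 1** (input: a task set and budgets).

1. Process the cores in the order $\pi_1,\dots,\pi_m$, and the tasks of each core by non-increasing priority.
2. For the current task $\tau_j$, let $\theta_j$ be the highest local priority level $\theta\ge P_j$ such that $C_i^{rt}(\mathcal J_j)\le R_i$ for every local task $\tau_i$ with $P_j<P_i\le\theta$.
3. After all tasks are processed, return the thresholds if the budgets are valid. Otherwise fail.

Step 2 uses only thresholds that are already fixed. In total, the algorithm evaluates $O(n^2)$ bounds of the form $C_i^{rt}(\mathcal B)$.

**Theorem 14.** *If the budgets are valid for some thresholds $\theta^*$, Algorithm 1 succeeds and returns thresholds with $\theta_j\ge\theta_j^*$ for all $j$. Among all assignments for which the budgets are valid, it thus minimizes the memory requirement of every core simultaneously.*

**Proof.** For a fixed section $\mathcal B$, the bound $C_i^{rt}(\mathcal B)$ depends on the thresholds only through $I_l^{mem}$ and $\theta_i$. We claim that it is non-increasing in the thresholds. For $I_l^{mem}$ this was noted after (6).

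For $\theta_i$, first observe that $s_k\le w_k$. Otherwise $\mathcal V_k^s(w_k)\subseteq\mathcal V_k^w(w_k)$, contradicting the minimality of $s_k$. Raising $\theta_i$ removes tasks from $E_i$ and leaves $L$ and $s_k$ unchanged. At $t=w_k$, it replaces some counts $\eta_h(w_k)$ by $\eta_h(s_k)\le\eta_h(w_k)$. So neither $w_k$ nor $f_k$ increases, which proves the claim.

Assume that all thresholds fixed before $\theta_j$ are at least their values in $\theta^*$. Under $\theta^*$, every local $\tau_i$ with $P_j<P_i\le\theta_j^*$ has $\mathcal J_j$ as a blocking section, so $C_i^{rt}(\mathcal J_j)\le R_i$. By the claim, this also holds in Step 2. Hence $\theta_j\ge\theta_j^*$.

It remains to check validity. Whole-job sections meet the budgets by Step 2. Every other section is contained in a section of the same task under $\theta^*$. Since the bound is monotone in $\mathcal B$, the claim shows that these meet the budgets too. Finally, every chain under $\theta$ is a chain under $\theta^*$. ∎

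**Corollary 15.** *Suppose that some thresholds $\theta^*$ make $\tau$ schedulable, and that condition (a) or (b) of Theorem 12 holds. With the budgets of that theorem, Algorithm 1 finds thresholds that make $\tau/\sigma$ schedulable. No core needs more local memory than under $\theta^*$.*

**Proof.** The budgets can be computed without knowing $\theta^*$, and they are valid for $\theta^*$ by Theorem 12. Apply Theorems 14 and 7. ∎

The assignment $\theta^*$ only has to be schedulable. It need not pass any particular test.

## 8 Analytical Evaluation

### 8.1 Comparison with Job Counting

**Theorem 16.** *For every $n\ge2$ and $\rho\in(0,1/2]$, there is a two-core set of $n$ tasks with fixed-length execution phases and total share $\rho$ that our test accepts at unit speed. The core-priority analysis of [19] rejects it at every speed below $(2n+1)/8$, for all thresholds.*

**Proof.** Place $n-1$ non-preemptive tasks on $\pi_1$, with $C^r=C^w=1$, $C^e=2/\rho-2$ and $D=T=2n/\rho$. Their total WCET is below $T$, so our test accepts this core. Place one task on $\pi_2$, with three phases of WCET $1$ and $D=T=8$.

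Chains on $\pi_1$ contain at most one task, so $\Lambda_1(t)\le2$. Hence $3+I_2^{mem}(8)\le5+6\rho\le8$, which gives $L\le8$ and $f_1\le8$. In contrast, (2) counts every remote task at least once. At speed $\sigma$ it gives $\bar f_1\ge(2n+1)/\sigma$. ∎

A per-phase bound in the style of [18] does not help on this example, because it also charges every remote task at least once.

The experiments of [19] use four cores and memory phases that make up at most 15% of each WCET. With fixed-length execution phases, this gives $\rho\le0.45$. Theorem 12 then guarantees a factor below $3.04$, for any number of tasks.

### 8.2 Comparison with Any Efficient Test

We now show that the growth of the factor as $\rho$ approaches $1$ is unavoidable. The reduction uses a periodic separator, as in hardness proofs for strictly periodic scheduling [12]. The additional work is to show that sporadic releases and short memory phases cannot imitate a perfect packing.

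**Theorem 17.** *Fix $\varepsilon\in(0,1)$ and an integer $b\ge1$. Unless P = NP, no safe pseudo-polynomial test has speedup factor at most $b(1-\rho)^{-1+\varepsilon}$ on all task sets with $\rho<1$. This holds even for non-preemptive tasks with fixed-length execution phases. The number of cores is part of the input.*

**Proof.** We reduce from 3-PARTITION, which is strongly NP-complete [9]. Given integers $a_1,\dots,a_{3q}\in(Z/4,Z/2)$ with sum $qZ$, it asks whether they can be split into $q$ groups of sum $Z$. We may assume that $q\ge2$ and, by doubling, that $a_j\ge2$ and $Z\ge6$. Put

$$H=q(Z+1),\qquad \xi=\frac1{3q+5},\qquad \sigma=(22bH^5)^{\lceil1/\varepsilon\rceil},\qquad K=21H^4\sigma.$$

Note that $1/K\le1/H\le\xi$.

**Construction.** All tasks are non-preemptive and have $C^r=C^w=\mu/2$ and $C^e=c$.

- *Item core* $j$, for $1\le j\le 3q$, has $K+1$ tasks with $\mu=a_j$ and $c=H-a_j$.
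- The *separator core* has $K+1$ tasks with $\mu=1-1/K$ and $c=Z+1/K$.
- The core of lowest memory priority has one task $\tau_*$, with three phases of WCET $1$ and deadline $21H^4$.

All inter-arrival times, and all other deadlines, equal $21H^4+\sum_uC_u$. Some core makes progress whenever a job is pending, so these other deadlines are always met. We have

$$\rho=\frac{qZ}{H}+\frac{1-1/K}{Z+1}=1-\frac1{K(Z+1)}.$$

Since $K(Z+1)\le21H^5\sigma$, it follows that $\sigma>b(1-\rho)^{-1+\varepsilon}$.

**If a partition exists, $\tau/\sigma$ is unschedulable.** Run the jobs of each item core and of the separator core back to back, at their WCETs. Each of these cores then issues periodic memory blocks of length $\mu$, each consisting of a write and the next read. The period is $H$ for an item core and $Z+1$ for the separator.

Divide time into frames of length $Z+1$. Choose the offsets so that each frame begins with a separator block, followed by the blocks of one group, with the $q$ groups taken cyclically. The blocks are disjoint, so none of these cores stalls. For $K$ consecutive frames, the memory is free only in the last $1/K$ of each frame. A job of $\tau_*$ released at the start of the first frame needs time $K(Z+1)$ for its read.

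Each task releases only one job, so dividing all times by $\sigma$ gives a legal schedule of $\tau/\sigma$. In it, $\tau_*$ misses its deadline, because $K(Z+1)/\sigma>21H^4$.

**If no partition exists, $\tau$ is schedulable.** We claim that the item and separator cores leave the memory free for at least one time unit in every window of length $\Delta=10H^4$. The response time of $\tau_*$ is then at most $2\Delta+1\le21H^4$.

Suppose that some window violates the claim. A *pause* of one of these cores is a maximal subinterval of the window in which it runs no execution phase. Consecutive pauses are separated by exactly $c$. A pause of length $g$ contains service $x\le\min\{g,\mu\}$. The core's share $\gamma$ satisfies $\gamma c=(1-\gamma)\mu$. Define the *loss* of the pause as

$$\gamma(g-x)+(1-\gamma)(\mu-x)=\gamma(g+c)-x.$$

On one core, the values $g+c$ sum to at most $\Delta+c$. Its losses therefore sum to at most $\gamma\Delta+\mu$ minus its service. Over all these cores, the total loss is at most

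$$\rho\Delta+(qZ+1)-(\Delta-1)\le H.$$

Both $\gamma$ and $1-\gamma$ are at least $1/H$. So the *defects* $(g-x)+(\mu-x)$ sum to at most $H^2$.

Call a pause *bad* if its defect is at least $\xi$, and *good* otherwise. There are at most $H^3$ bad pauses, of total length at most $H^3Z+H^2\le2H^4$. Removing them leaves length at least $8H^4$ in at most $2H^3$ intervals. Some interval of length $4H$ therefore meets only good pauses.

A good pause has $\mu-\xi<x\le g<x+\xi$. Only one core is served at a time, so good pauses of different cores overlap by less than $2\xi$. Every good pause is longer than $1-2\xi>2\xi$. Hence no good pause contains a good pause of another core.

A good separator pause and the following execution phase together last less than $Z+2$. Since $(q+2)(Z+2)\le4H$, our interval contains $q+1$ consecutive separator pauses. The span between the first and the last consists of $q$ execution phases and $q-1$ pauses. Its length exceeds

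$$q(Z+1/K)+(q-1)(1-1/K-\xi)>H-2\ge H-a_j.$$

So each item core $j$ has a good pause that meets this span. That pause is not contained in a separator pause, so it meets one of the $q$ separator execution phases. It contains neither neighboring separator pause, so it extends beyond this phase by less than $2\xi$ on each side. Assign item $j$ to this phase.

The pauses assigned to one phase receive their service at disjoint times. Their items therefore satisfy

$$\sum_j(a_j-\xi)<Z+1/K+4\xi,\qquad\text{and so}\qquad\sum_ja_j<Z+(3q+5)\xi=Z+1.$$

By integrality, each of the $q$ groups has sum at most $Z$. The total is $qZ$, so the groups form a partition. This contradiction proves the claim.

**Conclusion.** A test with the stated factor accepts $\tau/\sigma$ if and only if no partition exists. The number of tasks is polynomial in $H$. Multiplying all times of $\tau/\sigma$ by $2K\sigma$ makes them integers bounded by a polynomial in $H$. A pseudo-polynomial test would therefore solve 3-PARTITION in pseudo-polynomial time. ∎

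## 9 Conclusions and Future Work

Under core-priority arbitration, the preemption chains that determine the local memory requirement of a core also limit its bursts of memory traffic. Accounting for them gives a safe analysis that dominates the core-priority analysis of [19] for fixed-length execution phases. For $\rho<1$, it reduces the speedup factor from $\Omega(n)$ to $1/(1-\sqrt\rho)$, and this guarantee extends to threshold selection without additional local memory. On arbitrarily many cores, pseudo-polynomial tests cannot improve the exponent of $1/(1-\rho)$ unless P = NP.

Our comparison is analytical, and the average gain on generated task sets remains to be measured. We do not know whether the term $\sqrt\rho$ is necessary for small $\rho$, or whether the factor $3$ is tight. Lemmas 4 and 5 do not depend on the arbiter, but a speedup guarantee for task-priority arbitration remains open.
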